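# Approximate Belief Updating in Max-k-Connected Bayes Networks Beats the Monte Carlo Rate for Every Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayes network is max-$k$-connected if no two nodes are joined by more than $k$ directed paths. Relative approximation of marginals in these networks is NP-hard already for $k=2$. We show that, for all fixed $k$ and $\gamma>0$, a null-evidence marginal can nevertheless be estimated with the accuracy of $N$ independent samples in randomized time $N^{1-2^{1-k}+\gamma}$, times a polynomial in the size of the network. Using a recent algorithm for counting solutions of constraint problems as a black box, we lower this to $N^{\gamma}$ times a polynomial. The degree of the polynomial depends on $k$ and $\gamma$. It cannot be made independent of $\gamma$ unless cliques of every fixed size can be detected in randomized polynomial time of one fixed degree. Evidence is allowed if each node has a bounded number of paths to the observed and query nodes.

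*Key words:* Bayes network, Complexity, Max-k-connected, Monte Carlo

## 1 Introduction

A Bayes network $\mathcal B=(G,P)$ specifies a joint distribution by means of a directed acyclic graph $G$, whose node set $V$ consists of finite-valued random variables, and one conditional probability table (CPT) per node [16]. A full assignment has probability

$$\Pr(V)=\prod_{X\in V}\Pr(X\mid \mathrm{Parents}(X)).$$

We assume that the CPTs are written out in full, with rational entries, and denote the length of this description by $|\mathcal B|$. *Belief updating* is the task of computing $\Pr(X=x\mid\mathcal E)$, where the *evidence* $\mathcal E$ is a partial assignment. In the *null-evidence* case $\mathcal E$ is empty.

Belief updating is hard both to solve and to approximate [6,7], so it is important to know which topologies make it easier. A network is *max-$k$-connected* if at most $k$ directed paths lead from any node to any other. Such networks can have arbitrary depth and treewidth. Shimony and Domshlak [18] showed that the null-evidence problem is tractable for $k=1$ and NP-hard to approximate, in the relative sense, for $k\ge3$. Karpas, Shimony and Beimel [12] extended the hardness to $k=2$.

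These results leave open how much a bound on the number of paths helps once $k\ge 2$. The natural benchmark is logic sampling [11], which works on every network. With $N$ trials it estimates a probability $p$ with variance $p(1-p)/N$. Thus it needs $N\approx1/\epsilon^2$ for absolute error $\epsilon$, and $N\approx1/(\epsilon^2p)$ for relative error $\epsilon$. Better guarantees are available when the CPTs have no extreme entries [8], and a quantum computer needs only about $\sqrt N$ steps [2,14]. To our knowledge, no classical algorithm for max-$k$-connected networks with $k\ge 2$ was known to have an exponent of $N$ below 1 while remaining polynomial in $|\mathcal B|$.

In this paper we show that, for every fixed $k$, the exponent is below 1 (Table 1). A self-contained argument gives $1-2^{1-k}+\gamma$, which for $k=2$ comes arbitrarily close to the quantum square root. With a recent counting algorithm [20,21] as a subroutine, the exponent becomes an arbitrarily small constant. The polynomial factor has large degree, so the gain appears only when $N$ exceeds a large power of $|\mathcal B|$. Section 3 gives evidence that the degree must grow as the exponent tends to zero.

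| Method | $k=2$ | $k=3$ | any fixed $k$ |
|---|---|---|---|
| Logic sampling [11] | $1$ | $1$ | $1$ |
| Quantum amplitude estimation [2] | $1/2$ | $1/2$ | $1/2$ |
| Theorem 1(a) | $1/2+\gamma$ | $3/4+\gamma$ | $1-2^{1-k}+\gamma$ |
| Theorem 1(b), using [20,21] | $\gamma$ | $\gamma$ | $\gamma$ |

Table 1. The exponent of $N$ in the time needed to match the accuracy of $N$ trials for a null-evidence marginal. Factors polynomial in $|\mathcal B|$ are omitted, and $\gamma>0$ is any constant.

The proof borrows several ideas. Averaging over all combinations of separately drawn samples is the idea of AND/OR importance sampling and of product-form estimators [9,13]. Signed combinations of product rules go back to Smolyak [19] and are used in multi-index Monte Carlo [10]. Our particular combination is the Richardson iteration used to reduce error in space-bounded computation [1,5,17]. Cutting a computation that reads each input $k$ times into a few parts is familiar from satisfiability algorithms [15], where time is measured against the number of all assignments. Sampling has also been beaten for 2-CNF formulas [3] and for certain spin systems [4]. The new step here is to nest the error reduction along $k$ different orders. This turns the estimation problem into constraint problems with about $N$ assignments each and with small constraints, however large the network is.

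## 2 Main Result

**Definition** A nonempty partial assignment $\mathcal A$ is *$k$-reachable* if, from every node, at most $k$ directed paths (including paths of length zero) end at nodes assigned by $\mathcal A$. The *$N$-sample estimation problem* is as follows.

**Input:** A Bayes network $\mathcal B$, a $k$-reachable assignment $\mathcal A$, and an integer $N\ge1$.

**Output:** A random number $Y$ with $\mathbb E Y=p$ and $\mathrm{Var}(Y)\le p(1-p)/N$, where $p=\Pr(\mathcal A)$.

In a max-$k$-connected network, every query $X=x$ is $k$-reachable, and every assignment to $c$ nodes is $ck$-reachable. Throughout, logarithms are to base 2, constants in $O(\cdot)$ may depend on $k$, and a draw from an explicitly listed distribution counts as one step.

**Theorem 1** *Fix $k\ge1$. The $N$-sample estimation problem can be solved:*

*(a) in time $|\mathcal B|^{O(1)}N^{1-2^{1-k}+\gamma}$, for every fixed $\gamma>0$;*

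*(b) using Theorem 2 below, in time $|\mathcal B|^{O(1+g/\sqrt{\log(2+g)})}$, where $g=\log N/\log|\mathcal B|$, and hence in time $|\mathcal B|^{O(1)}N^{\gamma}$ for every fixed $\gamma>0$.*

*The degrees written $O(1)$ depend only on $k$ and $\gamma$.*

The proof reduces estimation to counting the solutions of constraint satisfaction problems (CSPs). A CSP consists of finite-valued variables and of constraints, each given as a truth table on some of the variables. Part (a) counts solutions by variable elimination. Part (b) uses the following special case of the subexponential algorithm for CSPs over rings (see [20] and [21, Theorem 2.2], and take the ring of integers modulo $2^{s+1}$).

**Theorem 2 ([20,21])** *Suppose a CSP has at most $s$ Boolean variables, each variable occurs in at most two constraints, and each constraint has at most $d$ variables. Then its solutions can be counted in time $2^{O(s/\sqrt{\log(2+s/d)})}$, times a polynomial in the length of the instance.*

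This result comes from recent preprints and is not reproved here. It is used only in the last step of the proof of part (b).

**Proof of Theorem 1.** Let $t\ge2$ be an integer, to be chosen at the end, and put $r=t^2$ and $m=r^k$. We construct $Y$ as follows.

(1) *Separate the randomness.* Delete all nodes that have no path to a node assigned by $\mathcal A$. This does not change $p$. Call the remaining nodes $1,\dots,n$.

Node $i$ can be sampled by comparing a uniform number in $[0,1)$ with the cumulative sums of the appropriate row of its CPT. The cumulative sums of all the rows divide $[0,1)$ into at most $|\mathcal B|$ intervals. Let $U_i$ be the interval that contains the uniform number. The variables $U_1,\dots,U_n$ are independent, and node $i$ is a function of $U_i$ and of its parents.

(2) *Unfold the network into a tree.* Create a tree node for each directed path that ends at an assigned node. If the path starts at $i$, give the tree node the *label* $i$. Its children are the paths obtained by prepending a parent of $i$, and it computes its value from their values and from $U_i$, as in step (1). By induction in topological order, every tree node labelled $i$ has the value of network node $i$.

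Join the resulting trees by unlabelled 2-input "and" nodes that test $\mathcal A$. Wherever a node has more than two children, collect their values into a tuple by a chain of unlabelled nodes. There are no more tuples than rows in the corresponding CPT.

We obtain a binary tree $T$ whose size and value sets are polynomial in $|\mathcal B|$. Its root computes a function $F(U_1,\dots,U_n)\in\{0,1\}$ with mean $p$. Each label occurs between 1 and $k$ times.

Number the nodes of $T$ in preorder, so that every subtree is an interval. Let $\pi_1(i),\dots,\pi_k(i)$ list the nodes labelled $i$, repeating one if necessary. Each map $\pi_j$ is injective.

(3) *Define the basic rules.* For $I\subseteq\{1,\dots,n\}$, let $\mu_I$ be the distribution of $(U_i)_{i\in I}$. A *rule* on $I$ is a random signed measure $R$ on the assignments to these variables, and we write $Rf=\sum_uR(u)f(u)$. For rules on disjoint sets, $R\otimes R'$ denotes the product measure.

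Let $M$ be the least power of two with $M\ge16n^4N^{1/m}$. Then

$$M^m\le(32n^4)^mN. \tag{1}$$

A *level-0 rule* on $I$ draws $M$ independent samples from $\mu_I$ and gives each of them weight $1/M$.

(4) *Define the higher rules.* For $1\le j\le k$, a *level-$j$ rule* on $I$ is built as follows. Sort $I$ by $\pi_j$, and temporarily call its elements $1,\dots,\ell$. For all $1\le a\le b\le\ell$, construct a level-$(j-1)$ rule $Q_{a,b}$ on $\{a,\dots,b\}$, using fresh randomness each time. Let $\mu_{a,b}$ be the true distribution on this set. For an empty interval, both symbols denote the unit mass on the empty assignment. Put

$$\Delta_{a,b}=Q_{a,b-1}\otimes\mu_{b,b}-Q_{a,b}.$$

The level-$j$ rule is

$$R=\sum_{c=0}^{r-1}\ \sum_{0=b_0<b_1<\dots<b_c\le\ell}\Delta_{b_0+1,b_1}\otimes\cdots\otimes\Delta_{b_{c-1}+1,b_c}\otimes Q_{b_c+1,\ell}. \tag{2}$$

(5) *Output* $Y=RF$, where $R$ is a level-$k$ rule on $\{1,\dots,n\}$.

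As an example of step (4), take $j=1$, $\ell=2$ and, for illustration, $r=2$. Then (2) simplifies to

$$R=Q_{1,1}\otimes\mu_{2,2}+\mu_{1,1}\otimes Q_{2,2}-Q_{1,1}\otimes Q_{2,2}.$$

Its error $\mu_{1,2}-R=(\mu_{1,1}-Q_{1,1})\otimes(\mu_{2,2}-Q_{2,2})$ is a product of two independent errors, so the variance is at most $1/M^2$ for any 0/1 function. The plain product $Q_{1,1}\otimes Q_{2,2}$ can have variance of order $1/M$.

Three things remain to be shown:

1. $Y$ has the required mean and variance.
2. $Y$ is a linear combination of the solution counts of small CSPs.
3. These counts can be computed within the stated time.

*Mean and variance.* For a rule $R$ on $I$, define

$$\|R\|=\sup\Big\{\sqrt{\mathbb E\,(Rf)^2}\ :\ \mu_I(f^2)\le1\Big\},$$

where $f$ ranges over non-random functions. This quantity satisfies the triangle inequality, and $\|\mu_I\|=1$. If $R$ and $R'$ are independent rules on disjoint sets $I$ and $I'$, then

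$$\|R\otimes R'\|\le\|R\|\,\|R'\|. \tag{3}$$

Indeed, given $f$, let $f'(u)=R'f(u,\cdot)$. Conditioning on $R'$ gives $\mathbb E(Rf')^2\le\|R\|^2\,\mathbb E\,\mu_I(f'^2)$. Applying the definition of $\|R'\|$ for each $u$ gives $\mathbb E\,\mu_I(f'^2)\le\|R'\|^2\mu_{I\cup I'}(f^2)$.

We claim that a level-$j$ rule $R$ on $I$ has total mass 1, has mean $\mu_I$, and satisfies $\|R-\mu_I\|\le\eta_j$, where

$$\eta_0=M^{-1/2},\qquad \eta_j=(2n\eta_{j-1})^r.$$

For $j=0$ this is the usual variance bound for a sample mean. Suppose it holds for $j-1$. Since

$$\Delta_{a,b}=(Q_{a,b-1}-\mu_{a,b-1})\otimes\mu_{b,b}-(Q_{a,b}-\mu_{a,b}),$$

each $\Delta_{a,b}$ has total mass 0, mean 0, and norm at most $2\eta_{j-1}$. In particular, $R$ has total mass 1. For $1\le a\le\ell+1$, telescoping gives

$$\mu_{a,\ell}=Q_{a,\ell}+\sum_{b=a}^{\ell}\Delta_{a,b}\otimes\mu_{b+1,\ell}.$$

Starting from $\mu_{1,\ell}$ and applying this identity $r$ times, each time to the last factor, we obtain

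$$\mu_I-R=\sum_{0=b_0<b_1<\dots<b_r\le\ell}\Delta_{b_0+1,b_1}\otimes\cdots\otimes\Delta_{b_{r-1}+1,b_r}\otimes\mu_{b_r+1,\ell}.$$

The factors of each summand are independent, because they use different rules $Q_{a,b}$. Each summand therefore has mean 0 and, by (3), norm at most $(2\eta_{j-1})^r$. There are at most $n^r$ summands, which proves the claim.

As $r\ge2$, we have $4n^2\eta_j\le(4n^2\eta_{j-1})^r$. Hence $\eta_k\le(4n^2M^{-1/2})^m\le N^{-1/2}$. Let $\mu$ be the distribution of all the $U_i$. The final rule $R$ has mean $\mu$, so $\mathbb EY=p$. It has mass 1, so $Y-p=(R-\mu)(F-p)$. Therefore

$$\mathrm{Var}(Y)\le\eta_k^2\,\mu\big((F-p)^2\big)\le p(1-p)/N.$$

*Reduction to small CSPs.* Expanding every $\Delta$ in (2) writes a level-$j$ rule as a signed sum of at most $\sum_{c<r}(2n)^c\le(2n+1)^{r-1}$ products. Each product contains at most $r$ rules of level $j-1$ and at most $r-1$ true distributions of single variables.

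By induction on $j$, the level-$k$ rule is thus a signed sum of at most $(2n+1)^{m-1}$ *terms*. A term is a product of at most $m$ level-0 rules, on nonempty sets that we call *blocks*, and of at most $m-1$ true distributions, on variables that we call *singles*. The blocks and singles of a term partition $\{1,\dots,n\}$.

Fix a term. To apply it to $F$, we take a weighted sum over the values of the singles. For each choice of these values, we must count the ways to pick one of the $M$ samples of every block so that $F=1$.

The *$j$-span* of a set $I$ is the smallest interval of tree nodes containing $\pi_j(I)$. The nested construction has the following property.

> $(*)$ For each $j$, every tree node lies in the $j$-span of at most $m/r$ blocks.

To see this, view the blocks as obtained from $\{1,\dots,n\}$ by $k$ rounds of splitting, where each round splits each set into at most $r$ parts, apart from singles. In the round for level $j$, the parts of a set are consecutive runs in the order $\pi_j$, so their $j$-spans are disjoint. Spans only shrink when we pass to subsets. To reach a block whose $j$-span contains a given node, we therefore have at most one choice in that round and at most $r$ choices in each other round. This gives at most $r^{k-1}=m/r$ blocks.

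Next we cut $T$ into pieces. For each block and each $j$, place a token on the first node of the block's $j$-span. There are at most $km$ tokens. A node holds at most $k$ of them, since they all belong to the block containing its label.

Traverse $T$ from the leaves upward. Cut the edge above a non-root node whenever the part of its subtree that is still attached to it holds at least $km/t$ tokens. At most $t$ edges are cut. Since $T$ is binary and $m\ge t$, each piece holds at most $2km/t+k\le3km/t$ tokens.

Call a block *whole* if each of its $k$ spans lies within one piece, and *broken* otherwise. The subtrees below the cut edges are intervals, so there are at most $2t$ nodes $\tau$ such that $\tau$ and $\tau+1$ lie in different pieces. Every broken block has such a $\tau$ in one of its spans. By $(*)$, the number of broken blocks is at most

$$2t\cdot k\cdot m/r=2km/t.$$

Say that a piece *reads* a block if some label in the piece belongs to that block. A piece that reads a whole block contains one of its spans, and hence one of its tokens. So a whole block is read by at most $k$ pieces, and a piece reads at most $3km/t$ whole blocks.

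Now enumerate the values of the singles, the samples picked for the broken blocks, and the values passed along the cut edges. For each combination, form a CSP:

- Each whole block is a variable with $M$ values, indicating which of its samples is picked.
- Each piece is a constraint on the whole blocks that it reads. It requires that, given the values on the cut edges below the piece, its top node computes the value chosen for the edge above it. For the piece containing the root, the required value is 1.

Since $T$ is deterministic, a choice of samples with $F=1$ is a solution for exactly one choice of values on the cut edges. A choice with $F=0$ is never a solution. Thus $Y$ is an explicit linear combination of the solution counts of these CSPs. Each CSP has

> $(**)$ at most $m$ variables with $M$ values each, and at most $t+1$ constraints. Each variable occurs in between 1 and $k$ constraints, and each constraint has at most $3km/t$ variables.

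Over all terms there are $|\mathcal B|^{O(m)}M^{2km/t}$ CSPs, and each table has at most $M^{3km/t}$ entries. The construction draws at most $n^{2k}$ level-0 rules, and all numbers involved have bit length polynomial in $|\mathcal B|$, $m$ and $\log N$. By (1), if a CSP satisfying $(**)$ can be counted in time $W\ge1$, then $Y$ can be computed in time

$$|\mathcal B|^{O(m)}\,N^{O(1/t)}\,W. \tag{4}$$

The constants in (4) depend only on $k$.

*Counting, part (a).* Let $h\ge2$ be an integer and take $t\ge2k^2h^3$. Assign each constraint independently and uniformly to one of the groups $1,\dots,h$. Call a variable *active at stage $i$* unless its constraints all lie in groups before $i$ or all lie in groups after $i$. By convexity, a variable is inactive with probability at least

$$\Big(\frac{i-1}h\Big)^k+\Big(\frac{h-i}h\Big)^k\ \ge\ 2^{1-k}\Big(1-\frac1h\Big)^k\ \ge\ 2^{1-k}-\frac1h .$$

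Moving one constraint changes the number of active variables by at most its arity. The arities are at most $3km/t$ and sum to at most $km$. By the Efron–Stein inequality, the number of active variables has variance at most $3k^2m^2/(2t)$. By Chebyshev's inequality, the probability that it exceeds its mean by $m/h$ at some stage is at most $3k^2h^3/(2t)<1$.

Hence some grouping has at most $(1-2^{1-k}+2/h)m$ active variables at every stage. For constant $h$ and $t$, exhaustive search finds it in constant time.

Process the groups in order, maintaining a table indexed by the active variables. At stage $i$, multiply the table by the constraints of group $i$, and sum out the variables that occur in no later group. This counts the solutions in time $M^{(1-2^{1-k}+2/h)m}$, up to factors absorbed in (4). By (1) and (4), the total time is

$$|\mathcal B|^{O(m)}N^{1-2^{1-k}+2/h+O(1/t)}.$$

Choosing $h$ and then $t$ to be sufficiently large constants proves (a).

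*Counting, part (b).* Encode each variable by $\log M$ bits. Give each constraint its own copies of the bits that it uses, and for each bit add a constraint requiring its copies to be equal. The number of solutions does not change.

There are now at most $s=km\log M$ Boolean variables, each in two constraints. Every constraint has at most $3s/t$ variables; this includes the equality constraints, because $k\le3s/t$. Theorem 2 counts the solutions in time $(M^m)^{O(1/\sqrt{\log t})}$, again up to factors absorbed in (4). By (1) and (4), the total time is

$$|\mathcal B|^{O(t^{2k})}\,N^{O(1/\sqrt{\log t})},$$

with constants that depend only on $k$.

Take $t=\max\{2,\lfloor g^{1/(4k)}\rfloor\}$. Then $t^{2k}=O(1+\sqrt g)$ and $\log t=\Omega(\log(2+g))$. Since $N=|\mathcal B|^g$, this gives the first bound in (b). Its exponent is at most $\gamma g+O(1)$ for every fixed $\gamma>0$, which gives the second. $\square$

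## 3 Consequences and Limits

Theorem 1 applies to the usual approximation problems, including the relative problem shown to be NP-hard in [12].

**Corollary 3** *Fix $k$ and $\alpha>1-2^{1-k}$, or, using Theorem 2, fix $k$ and any $\alpha>0$. Let $0<\epsilon\le1$. For each of the following tasks there is a randomized algorithm that, with probability at least $2/3$, completes it within the stated time.*

*(i) In a max-$k$-connected network, approximate $p=\Pr(X=x)$ with absolute error $\epsilon$, in time $|\mathcal B|^{O(1)}\epsilon^{-2\alpha}$.*

*(ii) In a max-$k$-connected network, approximate $p=\Pr(X=x)>0$ within a factor $1+\epsilon$, in time $|\mathcal B|^{O(1)}(\epsilon^2p)^{-\alpha}$. No bound on $p$ need be supplied.*

*(iii) If $\mathcal E\cup\{X=x\}$ is $k$-reachable and $\Pr(\mathcal E)>0$, approximate $\Pr(X=x\mid\mathcal E)$ with absolute error $\epsilon$, in time $|\mathcal B|^{O(1)}(\epsilon^2\Pr(\mathcal E))^{-\alpha}$.*

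**Proof.** For (i), take $N=\lceil1/\epsilon^2\rceil$ and apply Chebyshev's inequality.

For (ii), try $q=2^{-i}$ for $i=0,1,2,\dots$, with $N=\lceil16/(\epsilon^2q)\rceil$. One run has error at most $(\epsilon/2)\max\{p,q\}$ with probability at least $3/4$. The median of $O(i+1)$ runs has this accuracy except with probability $2^{-i-3}$. So, with probability at least $3/4$, all the medians are accurate.

Output the first median that is at least $2q$. When all medians are accurate, this cannot happen while $q>p$, and it must happen once $q\le p/4$. Hence we stop with $p/8<q\le p$, and the output is within a factor $1+\epsilon$ of $p$. The number of rounds is $O(1+\log(1/p))$, which is polynomial in $|\mathcal B|$.

For (iii), we may assume by (i) that $\mathcal E$ is nonempty. The argument for (ii) applies to any $k$-reachable assignment. Use it to obtain $z$ within a factor $1+\epsilon/4$ of $\Pr(\mathcal E)$. Then estimate $\Pr(X=x,\mathcal E)$ with $N=\lceil384/(\epsilon^2z)\rceil$. By Chebyshev's inequality, the error exceeds $\epsilon\Pr(\mathcal E)/4$ with probability at most $1/12$. Dividing the estimate by $z$ gives error at most $(\epsilon/4)(1+\epsilon/4)+\epsilon/4\le\epsilon$. $\square$

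Part (iii) covers max-$k$-connected networks with a bounded number of observations, after increasing $k$ by a constant factor. It also covers arbitrary evidence in networks of bounded depth and bounded out-degree.

Removing the restriction on the evidence would require a breakthrough on satisfiability. A CNF formula on $\nu$ variables gives a max-1-connected network with $\nu$ fair coins and one observed "or" tree per clause. In that network $\Pr(\mathcal E)$ is either $0$ or at least $2^{-\nu}$. So solving $N$-sample estimation for arbitrary evidence with exponent $\alpha<1$ would decide CNF satisfiability in randomized time $2^{\alpha\nu}$, times a polynomial.

Finally, one might hope for a polynomial factor whose degree does not grow as $\alpha$ tends to zero. A reduction in the style of [12] shows that this is unlikely, even for $k=2$.

**Theorem 4** *Suppose there is a constant $C$ such that, for every $\alpha>0$, a positive null-evidence marginal $p$ in a max-2-connected network can be approximated within a factor 2, with probability at least $2/3$, in time $O_\alpha(|\mathcal B|^Cp^{-\alpha})$. Then there is a constant $C'$ such that, for every $\kappa$, cliques of size $\kappa$ in $\nu$-vertex graphs can be detected with bounded error in time $O_\kappa(\nu^{C'})$.*

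**Proof.** Let $\kappa\ge2$, assume that the graph has an edge, and put $q=\nu^{-\kappa(\kappa-1)}$. We construct a network as follows.

(1) For $1\le i<j\le\kappa$, create a parentless node $e_{ij}$, uniformly distributed over the ordered pairs of adjacent vertices. It proposes the $i$-th and $j$-th vertices of the clique.

(2) For each $i$, create a chain of $\kappa-1$ deterministic nodes that inspects, one at a time, the proposals for the $i$-th vertex. A chain node holds the proposed vertex if all proposals so far agree, and holds $\perp$ otherwise.

(3) Create a tree of "and" nodes testing that no chain ends in $\perp$. Let $X$ be the "or" of this test and of a new parentless node that is true with probability $q/8$.

Each $e_{ij}$ has two children and every other node has at most one, so the network is max-2-connected. Its size is $O_\kappa(\nu^5)$.

The test in (3) succeeds exactly when the proposals describe a clique. Hence the probability that $X$ is true equals $q/8$ if there is no clique of size $\kappa$, and is at least $q$ otherwise. A factor-2 approximation distinguishes these cases. With $\alpha=1/\kappa^2$ it takes time $O_\kappa(\nu^{5C+1})$, and we abort any run that exceeds this bound. $\square$
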